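\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Ker}{\mathrm{Ker}}

\title{The exact worst-case convergence of fixed-point iterations\\
for discrete-time algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual error bounds for the Riccati fixed-point iteration deteriorate as the closed-loop spectrum approaches the unit circle. We prove a bound that depends only on the order $n$ of the equation and the number $k$ of steps. If $(A,B)$ is stabilizable, the control weight $R$ is positive definite, and the state weight and the initial matrix are positive semidefinite, then the iterates $X_k$ and the maximal solution $X_+$ satisfy
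\[
R+B^HX_kB\le \frac{(k+n)!\,(k-n)!}{(k!)^2}\,(R+B^HX_+B),\qquad k\ge n.
\]
The factor is best possible for every $n$ and $k$, and a chain of integrators is extremal. For controllable equations and initial matrices $X_0\ge X_+$, this gives a computable enclosure of $X_+$ for the accelerated iteration of order $r$. In the critical case, for an initial matrix obtained from a stabilizing feedback, we show that the accelerated iteration has rate exactly $1/r$, as Chiang and Fan observed numerically, and we find its leading error matrix. The main tool is a sharp inequality for polynomials without zeros in the open unit disk. It also gives the best constant in a Tur\'an-type inequality for exponential sums whose exponents have nonnegative real parts.
\end{abstract}

\noindent\textbf{Key words.} discrete-time algebraic Riccati equation, maximal solution, fixed-point iteration, semigroup property, critical case, Ces\`aro means

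\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F45, 93E11, 30C10, 41A17

\section{Introduction}
We study the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=\Ric(X):=A^HXA-A^HXB(R+B^HXB)^{-1}B^HXA+H,
\end{equation}
where $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $R>0$ and $H\ge0$, together with its fixed-point iteration (FPI)
\begin{equation}\label{fpi}
X_{k+1}=\Ric(X_k),\qquad k\ge0.
\end{equation}
With $G=BR^{-1}B^H$ one has $\Ric(X)=A^HX(I+GX)^{-1}A+H$. Inequalities between Hermitian matrices refer to the semidefinite order. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and spectral norms, and $\D$ for the open unit disk. For Hermitian $X$ let
\[
D_X=R+B^HXB,\qquad F_X=D_X^{-1}B^HXA,\qquad T_X=A-BF_X .
\]

The iteration \eqref{fpi} is dynamic programming for the linear-quadratic control problem. It is also the covariance recursion of the Kalman filter, where $X_0$ is the prior covariance and $D_{X_k}$ is the covariance of the innovation after $k$ observations. If $(A,B)$ is stabilizable, then \eqref{dare} has a maximal Hermitian solution $X_+\ge0$, and it is the only Hermitian solution with $\rho(T_{X_+})\le1$; see \cite[Theorem 13.1.1]{LR} and \cite[Theorem 3.3]{CF}. The case $\rho(T_{X_+})=1$ is called \emph{critical}.

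It is classical that $X_k\to X_+$ whenever $X_0\ge X_+$ \cite{SGG}. In the noncritical case the convergence is R-linear with rate at most $\rho(T_{X_+})^2$. Doubling algorithms \cite{And,CFLW} pass directly from step $2^k$ to step $2^{k+1}$; see \cite{Pol} for a survey. Using the semigroup property of \cite{LC}, Chiang and Fan \cite{CF} developed an accelerated fixed-point iteration, AFPI($r$), which computes $\widehat X_k=X_{r^k}$ for an integer $r\ge2$. To reach $X_+$ they start from the solution of the Stein equation
\begin{equation}\label{stein}
X_0-(A-BF)^HX_0(A-BF)=H+F^HRF,\qquad \rho(A-BF)<1 .
\end{equation}
They proved convergence of order $r$ in the noncritical case. In the critical case they observed the linear rate $1/r$ and left its proof open. For doubling algorithms, the critical rate $1/2$ has been established under various further hypotheses \cite{CCG,CFL,HL}, and detailed asymptotics are given in \cite{KLS}.

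These results describe a fixed equation as $k\to\infty$. Their constants depend on spectral gaps and on Jordan bases, which are not known before the equation is solved. We ask instead how slow the iteration can be over \emph{all} equations of order $n$. Put
\begin{equation}\label{kappa}
\kappa_n(k)=\frac{(k+n)!\,(k-n)!}{(k!)^2}=\prod_{i=1}^n\frac{k+i}{k+1-i},\qquad k\ge n,
\end{equation}
so that $\kappa_n(k)=1+n^2/k+O(k^{-2})$ for fixed $n$. For stabilizable $(A,B)$ we prove the following.
\begin{enumerate}
\item[(i)] For every $X_0\ge0$ and $k\ge n$ we have $D_{X_k}\le\kappa_n(k)D_{X_+}$, and no smaller factor is valid for all equations of order $n$ (Theorem \ref{thm-worst}). If $X_0\ge X_+$, then also $D_{X_k}\ge D_{X_+}$. Other Hermitian solutions obey the same bound under conditions on $X_0$ (Theorem \ref{thm-general}).
\item[(ii)] In the critical case, with $X_0$ given by \eqref{stein}, the matrices $r^k(\widehat X_k-X_+)$ converge to an explicit nonzero limit. The rate is thus exactly $1/r$ for every Jordan structure (Theorem \ref{thm-critical}).
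\item[(iii)] If $(A,B)$ is controllable and $X_0\ge X_+$, then
\[
0\le\widehat X_k-X_+\le n^2r^{j-k}\,(\widehat X_k+\bG_j^{-1}),\qquad k\ge j,\quad r^j\ge n,
\]
where $\bG_j$ is a matrix that AFPI($r$) computes anyway. The constant $n^2$ is optimal (Theorem \ref{thm-enclosure}).
\end{enumerate}
In filtering terms, (i) says that about $n^2/\varepsilon$ observations bring the innovation covariance below $1+\varepsilon$ times its steady-state value, for small $\varepsilon$. This holds for every detectable system of order $n$ with nonsingular measurement noise and for every prior.

We deduce (i) from an extremal problem. Given $n$ points outside $\D$, how small can the $\ell^2$ norm of a polynomial of degree at most $k$ be, if it vanishes at these points and equals $1$ at the origin? Estimates of the order $1+O(n^2/k)$, for $k\ge n^2$, belong to Tur\'an's theory of power sums; see Hal\'asz \cite{Hal} and K\'os \cite{Kos}. The continuous counterpart is the inequality $|f(0)|\le cn\|f\|_{L^2(0,1)}$ for sums of $n$ exponentials. K\'os proved it with $c=2$ for exponents with nonnegative real parts, and Erd\'elyi's paper \cite{Erd} gives $c=\pi/2$ for imaginary exponents. We determine the worst case of the discrete problem exactly (Theorem \ref{thm-poly}), and the optimal value $c=1$ follows. To our knowledge both statements are new. The proof represents the squared modulus of a polynomial as a sum of Poisson-type integrals, whose densities are nonnegative by the theorems of Grace, Walsh and Szeg\H{o}.

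Section 2 collects the auxiliary results, including this representation. Section 3 solves the polynomial problem and applies it to the FPI and to its continuous-time analogue. Section 4 treats the accelerated iteration. Examples are given in Section 5, and Section 6 contains some final comments.

\section{Preliminaries}
The material of this section falls into three parts. The first two are standard.

\subsection{Identities for the Riccati operator}
We call a Hermitian matrix $X_0$ \emph{admissible} if the FPI starting from it satisfies $D_{X_k}>0$ for all $k\ge0$.

\begin{lemma}\label{lem-var}
Let $X_*$ be a Hermitian solution of \eqref{dare} with $D:=D_{X_*}>0$, and let $T=T_{X_*}$.
\begin{enumerate}
\item[(i)] Every $X_0\ge0$ is admissible and gives $X_k\ge0$. Every $X_0\ge X_*$ is admissible and gives $X_k\ge X_*$.
\item[(ii)] If $X_0$ is admissible, then for all $x\in\C^n$
\begin{equation}\label{var}
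x^H(X_k-X_*)x=\min_{v_1,\dots,v_k\in\C^m}\Big\{\sum_{t=1}^kv_t^HDv_t+x_k^H(X_0-X_*)x_k\Big\},
\end{equation}
where $x_k=T^kx+\sum_{t=1}^kT^{k-t}Bv_t$.
\item[(iii)] If $X_0$ solves \eqref{stein}, then $X_0\ge X_*$, and $T^tx\to0$ for all $x\in\Ker(X_0-X_*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $D_X>0$, completing the square gives
\begin{equation}\label{square}
x^HHx+u^HRu+(Ax+Bu)^HX(Ax+Bu)=x^H\Ric(X)x+(u+F_Xx)^HD_X(u+F_Xx).
\end{equation}
Write $X=X_*+(X-X_*)$ on the left, use \eqref{square} for $X_*$, and put $u=-F_{X_*}x+v$. Minimizing over $v$, we obtain
\begin{equation}\label{onestep}
x^H(\Ric(X)-X_*)x=\min_v\big\{v^HDv+(Tx+Bv)^H(X-X_*)(Tx+Bv)\big\}.
\end{equation}
Statements (i) and (ii) follow from \eqref{square} and \eqref{onestep} by induction.

For (iii), let $A_F=A-BF$ and $K=F-F_{X_*}$. Take $X=X_*$ and $u=-Fx$ in \eqref{square} and compare with \eqref{stein}. This gives
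\[
X_0-X_*=\sum_{t\ge0}(A_F^t)^HK^HDKA_F^t\ge0 .
\]
If $x$ is in the kernel of this matrix, then $KA_F^tx=0$ for all $t$, and hence $T^tx=A_F^tx\to0$.
\end{proof}

\subsection{Facts about polynomials}
Let $\nu$ be normalized arc length on $\partial\D$. For a polynomial $f(z)=\sum_tf_tz^t$ we write $\|f\|_2^2=\sum_t|f_t|^2=\int|f|^2\,d\nu$. We use the coincidence theorem of Grace and Walsh and the composition theorem of Szeg\H{o} in the following forms; see \cite[Section 3.4]{RS}.

\begin{theorem}\label{thm-gws}
\leavevmode
\begin{enumerate}
\item[(i)] Let $f(z_1,\dots,z_n)$ be a symmetric polynomial of degree at most one in each variable. If $f(z,\dots,z)\ne0$ for all $z\in\D$, then $f$ has no zero in $\D^n$.
\item[(ii)] If $\sum_{i=0}^d\binom di\alpha_iz^i$ and $\sum_{i=0}^d\binom di\beta_iz^i$ have no zero in $\D$, then neither has $\sum_{i=0}^d\binom di\alpha_i\beta_iz^i$.
\end{enumerate}
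\end{theorem}

For a fixed $n\ge1$ define the positive numbers
\[
\gamma_j=\frac{(2j+1)(n!)^2}{(n-j)!\,(n+j+1)!},\qquad 0\le j\le n .
\]
In particular $\gamma_n=\binom{2n}{n}^{-1}$.

\begin{lemma}\label{lem-leg}
As polynomials in $x$,
\[
\sum_{j=0}^n\gamma_j(1-x)^{n-j}\sum_{l=0}^j\binom jl^2x^l=1 .
\]
\end{lemma}
\begin{proof}
The shifted Legendre polynomials
\[
L_j(s)=\frac1{j!}\frac{d^j}{ds^j}\big[s^j(s-1)^j\big]=\sum_{l=0}^j\binom jl^2s^{j-l}(s-1)^l
\]
are orthogonal on $[0,1]$, with $\int_0^1L_j^2\,ds=1/(2j+1)$. Integrating by parts $j$ times gives
\[
\int_0^1s^nL_j(s)\,ds=\binom nj\int_0^1s^n(1-s)^j\,ds=\frac{\gamma_j}{2j+1}.
\]
Hence $s^n=\sum_{j=0}^n\gamma_jL_j(s)$. Substitute $s=1/(1-x)$ and multiply by $(1-x)^n$.
\end{proof}

\subsection{A positive representation formula}
The next lemma is the key to the paper. As an algebraic identity it is a form of the Clebsch--Gordan series for binary forms, and it has the shape of the decomposition of polyharmonic functions in \cite{BH}. What matters here is that all the densities are nonnegative.

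\begin{lemma}\label{lem-rep}
Let $q$ be a polynomial of degree at most $n$ with no zero in $\D$. There are continuous functions $\varphi_0,\dots,\varphi_n\ge0$ on $\partial\D$, with $\varphi_n=|q|^2$, such that
\begin{equation}\label{rep}
|q(\zeta)|^2=\sum_{j=0}^n\gamma_j\,(1-|\zeta|^2)^{n+j+1}\int\frac{\varphi_j(z)}{|1-\zeta\bar z|^{2j+2}}\,d\nu(z),\qquad\zeta\in\D .
\end{equation}
For $q(z)=(1-z)^n$ the functions $\varphi_0,\dots,\varphi_{n-1}$ vanish.
\end{lemma}
\begin{proof}
Let $Q$ be the symmetric $n$-linear form on $\C^2$ with $Q[(1,z),\dots,(1,z)]=q(z)$. An exponent on an argument of $Q$ indicates how often that argument is repeated. For $\zeta\in\D$ put
\[
a=\frac{(1,\zeta)}{\sqrt{1-|\zeta|^2}},\qquad b=\frac{(\bar\zeta,1)}{\sqrt{1-|\zeta|^2}},
\]
and for $v\in\C^2$ and $0\le j\le n$ define
\begin{equation}\label{Phi}
\Phi_j(v)=\sum_{i=0}^{n-j}(-1)^i\binom{n-j}{i}\,\big|Q[v^j,a^{n-j-i},b^i]\big|^2 .
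\end{equation}

\emph{Step 1: $\Phi_j$ does not depend on $\zeta$.} For $\alpha,\beta\in\C$ we have
\[
|\alpha+\zeta\beta|^2-|\bar\zeta\alpha+\beta|^2=(1-|\zeta|^2)(|\alpha|^2-|\beta|^2).
\]
Thus $|L(a)|^2-|L(b)|^2$ is independent of $\zeta$ for every linear functional $L$ on $\C^2$. The sum \eqref{Phi} runs over all ways of placing $a$ or $b$ in each of the last $n-j$ arguments, with a factor $-1$ for each $b$. We may therefore replace the pair $a,b$ by the pair $(1,0),(0,1)$ in one argument at a time.

Set $\varphi_j(z)=\Phi_j((1,z))$. Then $\varphi_n=|q|^2$, and $\Phi_j(cv)=|c|^{2j}\Phi_j(v)$ for $c\in\C$.

\emph{Step 2: $\varphi_j\ge0$.} Fix $z\in\D$, take $\zeta=0$, and put $d=n-j$ and $\alpha_i=Q[(1,z)^j,a^{d-i},b^i]$. By Theorem \ref{thm-gws}(i), the polynomial
\[
w\mapsto Q[(1,z)^j,(1,w)^d]=\sum_{i=0}^d\binom di\alpha_iw^i
\]
has no zero in $\D$. The same is true when its coefficients are conjugated. By Theorem \ref{thm-gws}(ii), the real polynomial $\sum_i\binom di|\alpha_i|^2w^i$ has no zero in $(-1,0]$. It is positive at $w=0$, so its value at $w=-1$ is nonnegative. This value is $\varphi_j(z)$. By continuity, $\varphi_j\ge0$ on $\partial\D$.

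\emph{Step 3: the identity.} Now let $\zeta\in\D$ be arbitrary and put $c_i=Q[a^{n-i},b^i]$. By multilinearity,
\[
Q[(a+wb)^j,a^{n-j-i},b^i]=\sum_{l=0}^j\binom jlc_{i+l}w^l .
\]
Parseval's identity gives
\[
\int\Phi_j(a+wb)\,d\nu(w)=\sum_{i=0}^{n-j}\sum_{l=0}^j(-1)^i\binom{n-j}i\binom jl^2|c_{i+l}|^2 .
\]
Applying the linear functional $x^i\mapsto|c_i|^2$ to Lemma \ref{lem-leg}, we get
\begin{equation}\label{rep0}
\sum_{j=0}^n\gamma_j\int\Phi_j(a+wb)\,d\nu(w)=|c_0|^2=\frac{|q(\zeta)|^2}{(1-|\zeta|^2)^n}.
\end{equation}
Substitute $z=(\zeta+w)/(1+\bar\zeta w)$, and let $P(z)=(1-|\zeta|^2)/|1-\zeta\bar z|^2$ be the Poisson kernel. Then $d\nu(w)=P(z)\,d\nu(z)$, and $a+wb=c\,(1,z)$ with
\[
|c|^2=\frac{|1+\bar\zeta w|^2}{1-|\zeta|^2}=P(z).
\]
So the $j$th integral in \eqref{rep0} equals $\int\varphi_jP^{j+1}\,d\nu$, which proves \eqref{rep}.

Finally, let $q(z)=(1-z)^n$ and $\zeta=0$. Then $|Q[(1,z)^j,a^{n-j-i},b^i]|=|1-z|^j$ for all $i$, so the alternating sum \eqref{Phi} vanishes for $j<n$.
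\end{proof}

\section{The worst case of the fixed-point iteration}
We first solve the polynomial problem described in the introduction. Its solution then supplies trial controls for the variational formula \eqref{var}.

\subsection{An extremal problem for polynomials}
The polynomial $p$ below is a Ces\`aro mean of order $n$ of the Taylor series of $1/q$. Summability means of $1/q$ have been used as approximate inverses of $q$ before, for instance in \cite{BCLSS}. The minimum in statement (ii) is classical, and its proof is included for completeness.

\begin{theorem}\label{thm-poly}
Let $k\ge n\ge1$. Let $q$ be a polynomial of degree at most $n$ with $q(0)=1$ and no zero in $\D$. Write $1/q(z)=\sum_{t\ge0}g_tz^t$ and put
\[
p(z)=\binom kn^{-1}\sum_{t=0}^{k-n}\binom{k-t}{n}g_tz^t .
\]
Then $p(0)=1$, and the following statements hold.
\begin{enumerate}
\item[(i)] $\|qp\|_2^2\le\kappa_n(k)$, with equality if and only if $q(z)=(1-\omega z)^n$ for some $\omega\in\partial\D$.
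\item[(ii)] The minimum of $\|f\|_2^2$ over all polynomials $f$ of degree at most $k$ that are divisible by $(1-z)^n$ and satisfy $f(0)=1$ equals $\kappa_n(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $z\in\partial\D$ define $h_{j,l}(z)$ by
\[
\frac1{(1-\zeta\bar z)^{j+1}q(\zeta)}=\sum_{l\ge0}h_{j,l}(z)\zeta^l,\qquad\zeta\in\D .
\]
Then $h_{j,0}=1$, and multiplying the two series gives
\begin{equation}\label{hp}
h_{n,k-n}(z)=\sum_{t=0}^{k-n}\binom{k-t}n\bar z^{\,k-n-t}g_t=\binom kn\bar z^{\,k-n}p(z).
\end{equation}
Divide \eqref{rep} by $|q(\zeta)|^2(1-|\zeta|^2)^{2n+1}$ and average over the circle $|\zeta|^2=\theta$. By Parseval's identity,
\begin{equation}\label{gf}
\frac1{(1-\theta)^{2n+1}}=\sum_{j=0}^n\frac{\gamma_j}{(1-\theta)^{n-j}}\sum_{l\ge0}\theta^l\int\varphi_j\,|h_{j,l}|^2\,d\nu,\qquad0\le\theta<1 .
\end{equation}
Each summand on the right is a power series in $\theta$ with nonnegative coefficients.

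We compare the coefficients of $\theta^{k-n}$. On the left the coefficient is $\binom{k+n}{2n}$. By \eqref{hp}, the summand $j=n$ contributes $\gamma_n\binom kn^2\|qp\|_2^2$. Each summand with $j<n$ contributes at least $\gamma_j\int\varphi_j\,d\nu$, because all coefficients of $(1-\theta)^{j-n}$ are at least $1$. Setting $\theta=0$ in \eqref{gf} shows that these lower bounds add up to $1-\gamma_n\|q\|_2^2$, which is therefore nonnegative. Hence
\[
\gamma_n\binom kn^2\|qp\|_2^2+\big(1-\gamma_n\|q\|_2^2\big)\le\binom{k+n}{2n}.
\]
Since $\binom{2n}n\binom{k+n}{2n}\binom kn^{-2}=\kappa_n(k)$, the inequality follows.

Equality forces $\|q\|_2^2=\binom{2n}n=\sum_i\binom ni^2$. Write $q(z)=\prod_{i=1}^n(1-\omega_iz)$ with $|\omega_i|\le1$. The $i$th coefficient of $q$ has modulus at most $\binom ni$, so we must have $|\omega_1+\dots+\omega_n|=n$. Thus all $\omega_i$ equal one point of $\partial\D$. Conversely, for $q(z)=(1-z)^n$ only the summand $j=n$ occurs in \eqref{gf}, and equality holds. Other values of $\omega$ follow by rotating $z$.

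(ii) Let $q(z)=(1-z)^n$, so that $g_t=\binom{t+n-1}{n-1}$. The expression
\[
\psi(t)=\binom kn^{-1}\binom{t+n-1}{n-1}\binom{k-t}n
\]
is a real polynomial in $t$ of degree $2n-1$. It vanishes at the integers $1-n\le t\le-1$ and $k-n+1\le t\le k$. For $1\le t\le k$, the coefficient of $z^t$ in $qp$ is therefore $\sum_{i=0}^n(-1)^i\binom ni\psi(t-i)$. This is a polynomial in $t$ of degree less than $n$.

Any competitor has the form $f=qp+e$, where $e(z)=\sum_{t=1}^ke_tz^t$ is divisible by $(1-z)^n$. Divisibility means that $\sum_te_tt^l=0$ for $0\le l<n$. Hence $e$ is orthogonal to $qp$, and $\|f\|_2^2\ge\|qp\|_2^2=\kappa_n(k)$.
\end{proof}

\subsection{The sharp bound for the DARE}
We begin with a bound that applies to a general Hermitian solution.

\begin{theorem}\label{thm-general}
Let $X_*$ be a Hermitian solution of \eqref{dare} with $D_{X_*}>0$. Let $\mathcal U$ be the spectral subspace of $T=T_{X_*}$ for the eigenvalues of modulus greater than one. Let $d\ge1$ be at least the degree of the minimal polynomial of $T$ on the complementary spectral subspace; the choice $d=n$ is always allowed. If $X_0$ is admissible and $x^H(X_0-X_*)x\le0$ for all $x\in\mathcal U$, then
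\[
D_{X_k}\le\kappa_d(k)\,D_{X_*},\qquad k\ge d .
\]
\end{theorem}
\begin{proof}
Multiply the minimal polynomial in the statement by a power of $\lambda$ to obtain a monic polynomial $\chi(\lambda)$ of degree $d$. Its zeros lie in $\overline\D$, and $\chi(T)$ maps $\C^n$ into $\mathcal U$. The polynomial $q(z)=z^d\chi(1/z)$ satisfies the hypotheses of Theorem \ref{thm-poly}, with $d$ in place of $n$. Let $p$ be as in that theorem and write $q(z)p(z)=\sum_{t=0}^kc_tz^t$. Then $c_0=1$, and the polynomial $\sum_{t=0}^kc_t\lambda^{k-t}$ is divisible by $\chi$.

Given $v\in\C^m$, take $x=Bv$ and $v_t=c_tv$ in \eqref{var}. The final state is
\[
x_k=\sum_{t=0}^kc_tT^{k-t}Bv\in\mathcal U,
\]
so its contribution to \eqref{var} is nonpositive. Therefore
\begin{equation}\label{key}
v^HD_{X_k}v=v^HD_{X_*}v+(Bv)^H(X_k-X_*)(Bv)\le\|qp\|_2^2\;v^HD_{X_*}v,
\end{equation}
and Theorem \ref{thm-poly}(i) completes the proof.
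\end{proof}

For the maximal solution the condition on $\mathcal U$ is empty. The extremal equation will be the \emph{chain of integrators}
\begin{equation}\label{chain}
A=I+N,\qquad B=e_n,\qquad R=1,\qquad H=0,
\end{equation}
where $N$ is the upper triangular nilpotent Jordan block of order $n$ and $e_n$ is the last unit vector. This pair is controllable. The zero matrix is a solution with $\rho(T_0)=1$, so $X_+=0$.

\begin{theorem}\label{thm-worst}
Let $(A,B)$ be stabilizable and $k\ge n$.
\begin{enumerate}
\item[(i)] For every $X_0\ge0$,
\begin{equation}\label{main}
R+B^HX_kB\le\kappa_n(k)\,(R+B^HX_+B).
\end{equation}
If $X_0\ge X_+$, then also $R+B^HX_kB\ge R+B^HX_+B$.
\item[(ii)] For the equation \eqref{chain} and $X_0=\tau I$, the quotient $D_{X_k}/D_{X_+}$ tends to $\kappa_n(k)$ as $\tau\to\infty$. Thus the factor in \eqref{main} is best possible.
\item[(iii)] Unless $T_{X_+}$ is similar to a single Jordan block with a unimodular eigenvalue, \eqref{main} holds with a smaller factor that does not depend on $X_0$.
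\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lem-var}(i) and Theorem \ref{thm-general} with $X_*=X_+$, $\mathcal U=\{0\}$ and $d=n$.

(ii) By \eqref{var},
\[
D_{X_k}=\min_\pi\big\{\|\pi\|_2^2+\tau\|\pi(A)B\|^2\big\},
\]
where $\pi$ runs over the monic polynomials of degree $k$. The constraint $\pi(A)B=0$ can be met, so the minimizers stay bounded as $\tau\to\infty$, and their limit points satisfy the constraint. Hence $D_{X_k}$ tends to the minimum of $\|\pi\|_2^2$ subject to $\pi(A)B=0$. Since $B$ is a cyclic vector of $A$, the constraint says that $(\lambda-1)^n$ divides $\pi$. Reverse the coefficients and use Theorem \ref{thm-poly}(ii).

(iii) If the minimal polynomial of $T_{X_+}$ has degree $d<n$, use $\kappa_d(k)<\kappa_n(k)$. If it has degree $n$ but is not $(\lambda-\omega)^n$ with $|\omega|=1$, use \eqref{key} and the equality case of Theorem \ref{thm-poly}(i).
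\end{proof}

\begin{remark}
The proof of Theorem \ref{thm-general} uses only \eqref{var}. It therefore remains valid for an arbitrary Hermitian $H$.
\end{remark}

\subsection{The continuous-time limit}
Letting $k\to\infty$ gives the best constant in the inequalities of \cite{Kos,Erd} and a corresponding bound for the Riccati differential equation.

\begin{corollary}\label{cor-cont}
\leavevmode
\begin{enumerate}
\item[(i)] Let $f$ solve $\prod_{i=1}^n(\frac d{ds}-\mu_i)f=0$, where $\operatorname{Re}\mu_i\ge0$ for all $i$. Then
\[
|f(0)|\le n\,\|f\|_{L^2(0,1)} .
\]
The constant $n$ is attained when all $\mu_i=0$.
\item[(ii)] Let $X(t)$ solve $\dot X=A^HX+XA-XGX+H$ with $X(0)\ge0$. Let $X_*$ be a Hermitian equilibrium such that $T=A-GX_*$ has no eigenvalue with positive real part. Then
\[
B^H\big(X(t)-X_*\big)B\le\frac{n^2}{t}\,R,\qquad t>0 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
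(i) Apply Theorem \ref{thm-poly} to $q(z)=\prod_{i=1}^n(1-e^{-\mu_i/k}z)$ and write $qp=\sum_{l=0}^kc_lz^l$. If $S$ is translation by $1/k$, then $q(S)f=0$. Hence $\sum_{l=0}^kc_lf(l/k)=0$, and the Cauchy--Schwarz inequality gives
\[
|f(0)|^2\le(\kappa_n(k)-1)\sum_{l=1}^k|f(l/k)|^2 .
\]
The right side tends to $n^2\|f\|_{L^2(0,1)}^2$. For polynomials of degree less than $n$, expansion in the Legendre basis shows that the maximum of $|f(0)|^2/\|f\|^2_{L^2(0,1)}$ is
\begin{equation}\label{christoffel}
\sum_{j=0}^{n-1}(2j+1)L_j(0)^2=n^2 .
\end{equation}

(ii) The entries of $e^{-sT}$ solve one differential equation of the type in (i). By (i), rescaled to $(0,t)$, and the Riesz representation theorem, there is a scalar function $\phi$ with
\[
\int_0^t|\phi(s)|^2\,ds\le\frac{n^2}t,\qquad I+\int_0^te^{-sT}\phi(s)\,ds=0 .
\]
Completing the square as in Lemma \ref{lem-var} shows that $x^H(X(t)-X_*)x$ is the minimum of
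\[
\int_0^tw^HRw\,ds+\xi(t)^H(X(0)-X_*)\xi(t)\quad\text{subject to}\quad\dot\xi=T\xi+Bw,\quad\xi(0)=x .
\]
For $x=Bv$, the control $w(s)=\phi(s)v$ gives $\xi(t)=0$ and costs at most $(n^2/t)\,v^HRv$.
\end{proof}

\section{Convergence of the accelerated iteration}
We recall the semigroup property in the form given in \cite[Section 4]{CF}. For $\ell\ge0$ and $X\ge0$, the $(\ell+1)$-fold composition of $\Ric$ is again a Riccati operator,
\begin{equation}\label{semigroup}
\Ric^{(\ell+1)}(X)=A_\ell^HX(I+G_\ell X)^{-1}A_\ell+H_\ell,\qquad G_\ell\ge0,\quad H_\ell\ge0 .
\end{equation}
Here $(A_0,G_0,H_0)=(A,G,H)$ and
\begin{equation}\label{Grec}
G_{\ell+1}=G+A(I+G_\ell H)^{-1}G_\ell A^H .
\end{equation}
Step $k$ of AFPI($r$) computes the triple $(\mathbf A_k,\bG_k,\mathbf H_k)=(A_\ell,G_\ell,H_\ell)$ for $\ell=r^k-1$, and from it the iterate $\widehat X_k=X_{r^k}$. We use this notation for all $k\ge0$. Throughout this section $(A,B)$ is stabilizable, and
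\[
T=T_{X_+},\qquad D=D_{X_+},\qquad G_+=BD^{-1}B^H .
\]

\subsection{The exact rate in the critical case}
For a unimodular eigenvalue $\lambda$ of $T$, consider the decreasing chain of subspaces
\[
\mathcal Y_{\lambda,s}=\Ker(T^H-\bar\lambda I)\cap\mathrm{Range}\,(T^H-\bar\lambda I)^s,\qquad s\ge0 .
\]
The dimension of $\mathcal Y_{\lambda,s}$ is the number of Jordan blocks for $\lambda$ of size greater than $s$. If $y\in\mathcal Y_{\lambda,0}$ and $B^Hy=0$, then $A^Hy=\bar\lambda y$, and so $y=0$ by stabilizability. Hence $G_+$ defines an inner product on $\mathcal Y_{\lambda,0}$.

For each $\lambda$, choose a basis of $\mathcal Y_{\lambda,0}$ that is orthonormal for this inner product and contains a basis of every $\mathcal Y_{\lambda,s}$. List the vectors of all these bases as $y_1,\dots,y_g$, with eigenvalues $\lambda_1,\dots,\lambda_g$. Let $p_i$ be the largest integer with $y_i\in\mathcal Y_{\lambda_i,p_i-1}$. Then $p_1,\dots,p_g$ are the sizes of the Jordan blocks of $T$ on $\partial\D$. Define
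\begin{equation}\label{Gamma}
\Gamma=\sum_{i=1}^gp_i^2\,y_iy_i^H .
\end{equation}

\begin{theorem}\label{thm-critical}
Let $\rho(T)=1$. Assume that $X_0\ge X_+$ and that $T^tx\to0$ for all $x\in\Ker(X_0-X_+)$; by Lemma \ref{lem-var}(iii), this holds if $X_0$ solves \eqref{stein}. Then $k(X_k-X_+)\to\Gamma\ne0$. In particular, for every $r\ge2$,
\[
\lim_{k\to\infty}r^k(\widehat X_k-X_+)=\Gamma,\qquad
\lim_{k\to\infty}\frac{\|\widehat X_{k+1}-X_+\|}{\|\widehat X_k-X_+\|}=\frac1r .
\]
\end{theorem}
\begin{proof}
Let $\mathcal Y$ be the spectral subspace of $T^H$ for the unimodular eigenvalues, and let $S$ be the inverse of $T^H$ on $\mathcal Y$. Extend each $y_i=y_{i,0}$ to a Jordan chain $y_{i,0},\dots,y_{i,p_i-1}$ of $T^H$. These chains form a basis of $\mathcal Y$. After multiplying the vectors with $s\ge1$ by nonzero scalars, we have
\begin{equation}\label{growth}
S^ty_{i,0}=\lambda_i^ty_i,\qquad S^ty_{i,s}=\lambda_i^t\big(t^sy_i+O(t^{s-1})\big),\quad s\ge1 .
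\end{equation}
Let $Y$ be the matrix with columns $y_{i,s}$. Then $Y^HT=JY^H$ for an invertible matrix $J$, and $Y(J^{-t})^H=S^tY$. The kernel of $Y^H$ is the spectral subspace of $T$ for the eigenvalues in $\D$.

\emph{Step 1: the Gramian.} Put
\[
C_k=\sum_{t=1}^kJ^{-t}Y^HG_+Y(J^{-t})^H .
\]
By \eqref{growth}, its entry in position $((i,s),(i',s'))$ is
\[
y_i^HG_+y_{i'}\sum_{t=1}^k(\bar\lambda_i\lambda_{i'})^t\,t^{s+s'}+O(k^{s+s'})
=\delta_{ii'}\frac{k^{s+s'+1}}{s+s'+1}+O(k^{s+s'}).
\]
Here we used orthonormality if $\lambda_i=\lambda_{i'}$, and summation by parts otherwise.

Let $\Delta_k$ be the diagonal matrix with entry $k^s$ in position $(i,s)$. By \eqref{growth}, $(J^{-k})^H\Delta_k^{-1}$ is bounded. For every fixed $c\ge0$ it follows that
\[
k^{-1}\Delta_k^{-1}\big(C_k+cJ^{-k}(J^{-k})^H\big)\Delta_k^{-1}\to M_1\oplus\dots\oplus M_g,
\]
where $M_i$ is the Hilbert matrix of order $p_i$. This is the Gram matrix of the monomials in $L^2(0,1)$, so the first diagonal entry of $M_i^{-1}$ is $p_i^2$ by \eqref{christoffel}. Since $\Delta_k^{-1}$ tends to the projection onto the coordinates with $s=0$, we conclude that
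\begin{equation}\label{limit}
k\,Y\big(C_k+cJ^{-k}(J^{-k})^H\big)^{-1}Y^H\to\Gamma .
\end{equation}

\emph{Step 2: the lower bound.} By hypothesis $\Ker(X_0-X_+)\subseteq\Ker(Y^H)$. Hence $X_0-X_+\ge c^{-1}YY^H$ for some $c>0$. In \eqref{var} we have
\begin{equation}\label{constraint}
Y^Hx=J^{-k}Y^Hx_k-\sum_{t=1}^kJ^{-t}Y^HBv_t .
\end{equation}
Minimizing $\sum_tv_t^HDv_t+c^{-1}\|Y^Hx_k\|^2$ subject to \eqref{constraint} is a least-norm problem. Its value gives
\[
X_k-X_+\ge Y\big(C_k+cJ^{-k}(J^{-k})^H\big)^{-1}Y^H .
\]

\emph{Step 3: the upper bound.} Let $\|x\|=1$, let $k$ be large, and put $k'=k-\lceil\sqrt k\,\rceil$. Choose $v_1,\dots,v_{k'}$ of least cost such that $Y^Hx_{k'}=0$, and let $v_t=0$ for $t>k'$. By \eqref{constraint}, these controls cost $x^HYC_{k'}^{-1}Y^Hx$.

This cost is bounded and $\rho(T)=1$, so $\|x_{k'}\|$ is bounded by a fixed power of $k$. On $\Ker(Y^H)$ the powers of $T$ decay exponentially. Hence $x_k=T^{k-k'}x_{k'}=o(1/k)$, uniformly in $x$. By \eqref{var},
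\[
X_k-X_+\le YC_{k'}^{-1}Y^H+o(1/k)\,I .
\]
Since $k'/k\to1$, the two bounds and \eqref{limit} prove the theorem.
\end{proof}

\begin{remark}
The limit $\Gamma$ is the same for all initial matrices covered by the theorem, and $\operatorname{tr}(G_+\Gamma)=\sum_ip_i^2$. The same sum of squares is the exponent in the asymptotics of scalar Toeplitz determinants whose symbols have zeros of orders $2p_i$ \cite{Wid}.
\end{remark}

\subsection{A computable error bound}
The inequality \eqref{main} controls the error only on the range of $B$. The semigroup property extends it to all controllable directions, because \eqref{semigroup} is itself a Riccati operator of order $n$.

\begin{theorem}\label{thm-enclosure}
Let $X_0\ge0$ and $k\ge j\ge0$.
\begin{enumerate}
\item[(i)] We have
\[
\bG_j^{1/2}(\widehat X_k-X_+)\bG_j^{1/2}\le n^2r^{j-k}\big(I+\bG_j^{1/2}\widehat X_k\bG_j^{1/2}\big).
\]
\item[(ii)] If $(A,B)$ is controllable, $r^j\ge n$ and $X_0\ge X_+$, then $\bG_j>0$ and
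\begin{equation}\label{enclosure}
\widehat X_k-n^2r^{j-k}\big(\widehat X_k+\bG_j^{-1}\big)\le X_+\le\widehat X_k .
\end{equation}
\item[(iii)] For no choice of $n$, $r$ and $j$ with $r^j\ge n$ can $n^2$ in \eqref{enclosure} be replaced by a smaller constant that is valid for all $k$ and all such equations.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $s=r^{k-j}$. If $s<n$, then $n^2/s\ge1$, and the claim follows from $X_+\ge0$. Assume $s\ge n$.

By \eqref{semigroup}, $\Ric^{(r^j)}$ is the Riccati operator with data $(\mathbf A_j,\bG_j^{1/2},I,\mathbf H_j)$ in place of $(A,B,R,H)$. It has the fixed point $X_+$, and $s$ of its steps take $X_0$ to $\widehat X_k$. Let $\widetilde T$ be its closed-loop matrix at $X_+$. Formula \eqref{var} gives, for each fixed $l$,
\[
\Ric^{(l)}(X_++\varepsilon I)=X_++\varepsilon\,(T^l)^HT^l+O(\varepsilon^2),\qquad\varepsilon\downarrow0 .
\]
The same expansion holds for the powers of the new operator, with $\widetilde T$ in place of $T$. Comparing the two gives $\|\widetilde T^l\|=\|T^{lr^j}\|$ for all $l$, and so $\rho(\widetilde T)\le1$. Theorem \ref{thm-general} now yields
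\[
\kappa_n(s)^{-1}\big(I+\bG_j^{1/2}\widehat X_k\bG_j^{1/2}\big)\le I+\bG_j^{1/2}X_+\bG_j^{1/2}.
\]
It remains to observe that
\[
\kappa_n(s)^{-1}=\prod_{i=1}^n\Big(1-\frac{2i-1}{s+i}\Big)\ge1-\sum_{i=1}^n\frac{2i-1}{s+i}\ge1-\frac{n^2}s .
\]

(ii) The matrix $(I+G_\ell H)^{-1}G_\ell=G_\ell^{1/2}(I+G_\ell^{1/2}HG_\ell^{1/2})^{-1}G_\ell^{1/2}$ is positive semidefinite and has the same range as $G_\ell$. By \eqref{Grec} and induction, $G_\ell$ has the range of $[B,AB,\dots,A^\ell B]$. Thus $\bG_j>0$ if $r^j\ge n$. Now \eqref{enclosure} follows from (i) and Lemma \ref{lem-var}(i).

(iii) Take the equation \eqref{chain} with $X_0=I$. Then $X_+=0$ and $\Gamma=n^2e_ne_n^H$. Since $H=0$ and $e_n^HA=e_n^H$, the recursion \eqref{Grec} gives $e_n^H\bG_je_n=r^j$. Suppose that \eqref{enclosure} holds with a constant $c$ in place of $n^2$. Multiply it by $r^k$ and let $k\to\infty$. Theorem \ref{thm-critical} gives $n^2e_ne_n^H\le c\,r^j\bG_j^{-1}$. Evaluating both quadratic forms at $\bG_je_n$ shows that $c\ge n^2$.
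\end{proof}

Both bounds in \eqref{enclosure} are formed from the iterates of the algorithm. In exact arithmetic they provide a stopping criterion for the forward error that needs no spectral information and remains valid in the critical case.

\section{Examples}
The examples below are exact calculations. The first compares Theorem \ref{thm-critical} with published numerical data. The other two show why the restrictions in Theorems \ref{thm-worst} and \ref{thm-enclosure} are needed.

\begin{example}
Consider the third numerical example of \cite{CF} with $\varepsilon=1$. It has $n=m=8$, $R=I$, $H=0$ and $X_+=0$, so that $T=A$ and $G_+=BB^H$. The matrix $A$ is the direct sum of
\[
[-1],\qquad\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
\frac12\begin{bmatrix}\sqrt3&1\\-1&\sqrt3\end{bmatrix}
\]
and a $3\times3$ Jordan block with eigenvalue $1/2$. The entries of $G_+$ that we need are
\[
(G_+)_{11}=1,\qquad(G_+)_{33}=(G_+)_{44}=(G_+)_{55}=2,\qquad(G_+)_{45}=1 .
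\]
The normalized left eigenvectors are $e_1$, $e_3/\sqrt2$ and $(e_4\pm\mathrm ie_5)/2$, with block sizes $1$, $2$, $1$ and $1$. Formula \eqref{Gamma} gives
\[
\Gamma=\mathrm{diag}\big(1,\,0,\,2,\,\tfrac12,\,\tfrac12,\,0,\,0,\,0\big),\qquad\|\Gamma\|=2 .
\]
For $r=100$, Theorem \ref{thm-critical} therefore predicts $\|\widehat X_k-X_+\|\sim2\cdot10^{-2k}$. The errors reported in \cite{CF} for $k=1,\dots,7$ are $2.0\times10^{-2}$, $2.0\times10^{-4}$, \dots, $2.0\times10^{-14}$.
\end{example}

\begin{example}
Let $n=m=1$, $A=2$, $B=R=1$ and $H=0$. Then $\Ric(X)=4X/(1+X)$ and $X_+=3$. For $X_0=\varepsilon>0$ we have $X_k\le4^k\varepsilon$. For each fixed $k$, the quotient $D_{X_k}/D_{X_+}$ thus tends to $1/4$ as $\varepsilon\to0$. So for general $X_0>0$ there is no lower bound for this quotient that depends only on $n$ and $k$ and tends to $1$.
\end{example}

\begin{example}
Let $n=m=1$, $A=a\in(0,1)$, $B=H=0$ and $R=X_0=1$. The pair $(A,B)$ is stabilizable but not controllable, and $X_k-X_+=a^{2k}$. For fixed $k$ this is arbitrarily close to the initial error when $a$ is close to $1$. So there is no uniform rate in uncontrollable directions.
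\end{example}

\section{Concluding remarks}
For stabilizable equations with $R>0$, $H\ge0$ and $X_0\ge0$, we have determined the largest factor by which $R+B^HX_kB$ can exceed its value at the maximal solution. The factor depends only on $n$ and $k$. Through the semigroup property it yields a computable enclosure of $X_+$ for controllable equations, when the iteration starts above $X_+$. For the initial matrices of \cite{CF}, the critical rate of AFPI($r$) is exactly $1/r$, and the leading error matrix is given by \eqref{Gamma}.

Two questions are left open. The first is whether a single Jordan block is also the worst case under a constraint $\rho(T_{X_+})\le\varrho<1$. The second is whether \eqref{main} has the determinantal counterpart $\det D_{X_k}\le\kappa_n(k)\det D_{X_+}$ when there are several inputs.

\end{document}
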